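# Optimal Action Abstraction and Equilibrium Finding in Games with Continuous Bets

Claude

*Autonomous unpublished manuscript*

## Abstract

Games in which a bet can be any real amount are solved by keeping a short menu of sizes and translating all other bets onto it. The known guarantees for a menu of $k$ sizes decay as $1/k$. Experiments suggest that menus chosen during equilibrium finding beat menus chosen in advance, but the size of the advantage has been unknown.

We determine it for games in which the legal bets scale with the pot. Menus fixed in advance have worst-case exploitability $\Theta(1/k)$, while adapted menus achieve $O(1/k^2)$ in every such game. When private hands are independent, the bound is $32\Delta/k^2$, where $\Delta$ is the largest stake, however many hands, cards and rounds there are. This rate is optimal. For independent hands and any fixed depth, we give an algorithm that adds and removes sizes as it runs. It solves a game with $d$ successive bets to accuracy $\epsilon$ in time $\tilde O(\epsilon^{-d/2})$, whereas a fixed abstraction needs size $\Omega(\epsilon^{-d})$. Under the strong exponential time hypothesis, no algorithm that is polynomial in the description of the game has a smaller exponent.

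## 1 Introduction

A poker player may choose among a huge number of bets, and each choice leads to its own subgame. Solvers therefore use *action abstraction*: they keep a few sizes at each decision and apply *action translation* when the opponent picks another. With $k$ sizes per bet and $d$ successive bets, the abstraction has about $k^d$ betting sequences. The rate at which the error falls with $k$ thus controls the cost of the whole approach.

Kroer and Sandholm [2015] bound the error of discretizing continuous actions. For Lipschitz payoffs their bound is proportional to the grid spacing, so accuracy $\epsilon$ takes about $\epsilon^{-d}$ sequences. Ganzfried and Sandholm [2013] derive the widely used pseudo-harmonic translation from a small solvable game. Nested subgame solving [Brown and Sandholm, 2017] can replace translation, but it still needs menus. Exact solutions are known for special games with one bet [Newman, 1959; Spears, 2026].

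Other work lets the solver choose the sizes. Hawkin *et al.* [2011] adjust them heuristically, and Brown and Sandholm [2014] do so with a guarantee under a convexity assumption. Brown and Sandholm [2015], our starting point, insert actions while equilibrium finding runs. They observe that a bet often just multiplies all later payoffs, and in a continuous game of this kind their method beats the fixed abstractions they test. Double-oracle methods [Adam *et al.*, 2021; McAleer *et al.*, 2021] and learned bet sizes [Li *et al.*, 2024; Kubíček *et al.*, 2026] have the same aim. To our knowledge, none of these methods has a proven rate better than that of a fixed grid.

We show that adaptivity squares the rate, and that this is the most it can do. The reason is an identity. Under the right randomized translation, the loss between two neighboring sizes is controlled by the *product* of their distance and the difference between the fold frequencies that they induce. A fixed grid controls only the first factor, and an adapted menu can control both. This gives menus with error $O(1/k^2)$ (Theorems 1 and 2), an algorithm with exponent $d/2$ (Theorem 3), and matching lower bounds on size and on time (Theorems 4 and 5).

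Several of our tools have precedents. Summarizing a subgame by a range and counterfactual values follows Burch *et al.* [2014]. The count in Lemma 2 is of a kind familiar from adaptive approximation [Birman and Solomjak, 1967; Rote, 1992]. Vavasis [1992] obtains an analogous $\epsilon^{-1/2}$ bound for quadratic programs with one nonconvex direction. Theorem 5 adapts Matsui's [1996] idea of forcing integrality with a single square.

## 2 Setting, Notation, and Background

The game is zero-sum. Each of two players holds one of $n$ private *hands*, and all moves are public. Both players have committed the same *stake* $c$, initially 1. Play follows a finite tree, the *skeleton*, with four kinds of nodes.

- At a *showdown* $h$, Player 1 wins $c\,W_h(x,y)$, where $x,y$ are the hands and $|W_h|\le 1$.
- At a *chance node*, a public card selects a child.
- At a *choice node*, its owner selects a child.
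- A *bet node* has one child and an interval $[L,U]$ with $1\le L<U$. Its owner announces a *size* $\theta\in[L,U]$. The opponent either folds and loses $c$, or continues to the child with stake $\theta c$.

A bet of $\beta$ pots has size $1+2\beta$. To raise is to continue and then bet. This covers poker with a cap on raises and with stacks that never bind, including the continuous Leduc Hold'em of Brown and Sandholm [2015].

Let $\mu_h(x,y)$ be the probability that the hands are $x,y$ and that chance takes the branches leading to $h$. The deal is *independent* if every matrix $\mu_h$ has rank at most one, that is, if the hands are independent given the public cards. The classical poker models have independent hands. Hands drawn from a shared deck are correlated.

Let $\Delta_h$ be the largest product of upper limits $U$ on a path from $h$, and let $\Delta$ be its value at the root. Let $d$ be the largest number of bet nodes on a path. All data are rational, and $|\Gamma|$ is the bit length of the skeleton with its matrices and intervals.

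A strategy is any measurable randomized rule. Its *exploitability* is the amount by which its worst-case payoff falls short of the value of the game. The *gap* of a pair of strategies is the sum of the two best-response payoffs against them, so it bounds both exploitabilities.

An *abstraction* gives each bet node a finite *menu* of sizes containing $L$ and $U$. The menu may depend on the sizes of earlier bets. In a *$k$-abstraction* every menu has at most $k$ sizes. The two players may use different abstractions.

Fix a node $h$, normalize its stake to 1, and call one player the *claimant*. We write $y$ for the claimant's hands and $x$ for the opponent's, transposing $\mu_h$ if needed. A *range* is a vector $q\ge0$ of weights on the claimant's hands. Put
$$(M_hq)(x)=\sum_y\mu_h(x,y)\,q(y).$$
We drop the subscript when it is clear. If $p$ is a range of the other player, then $p\cdot Mq=q\cdot Mp$.

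Let $u_h^{\sigma,\tau}(x,y)$ be $\mu_h(x,y)$ times the opponent's expected payoff from $h$ when the opponent plays $\sigma$ and the claimant plays $\tau$. The strategy $\tau$ *keeps the claim* $(q,v)$ if
$$\sum_y q(y)\,u_h^{\sigma,\tau}(x,y)\le v(x)\qquad\text{for all }x\text{ and }\sigma .$$
A claim is *feasible* if some strategy keeps it. We use three standard facts.

**Mixing.** A nonnegative combination $\sum_j\lambda_j(q_j,v_j)$ of feasible claims is feasible. Hand $y$ follows the $j$th strategy with probability proportional to $\lambda_jq_j(y)$.

**Refutation.** A *refutation* of $(q,v)$ is a feasible claim $(p,w)$ of the other player with $p\cdot v+q\cdot w<0$. With finite menus, a claim is infeasible exactly when it has a refutation. This is the minimax theorem for the game in which the opponent chooses $x$, pays $v(x)$, and plays against the range $q$.

**Recursion.** Each opposing hand best responds separately in each public branch. Hence, with finite menus, $(q,v)$ is feasible at $h$ exactly when the following holds. Vector inequalities and maxima are coordinatewise.

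- *Showdown:* no hand $x$ earns more than $v(x)$.
- *Chance:* $v\ge\sum_jv_j$ for feasible claims $(q,v_j)$ at the children.
- *Opponent's choice:* $(q,v)$ is feasible at every child.
- *Own choice:* $q=\sum_jq_j$ and $v\ge\sum_jv_j$ for feasible claims $(q_j,v_j)$ at the children.
- *Opponent's bet:* every size $\theta$ has a *response*, meaning a feasible claim $(q_\theta,v_\theta)$ at the child with $q_\theta\le q$ and
$$M(q-q_\theta)+\theta v_\theta\le v. \tag{1}$$
- *Own bet:* there are feasible claims $(q_\theta,v_\theta)$ at the child with
$$q=\sum_\theta q_\theta,\qquad \sum_\theta\max(-Mq_\theta,\ \theta v_\theta)\le v. \tag{2}$$

## 3 Translating Bets That Are Not on the Menu

Suppose the opponent bets $\theta$, which lies between neighboring menu sizes $A<B$. *Harmonic translation* treats the bet as $A$ with probability $\lambda$ and as $B$ otherwise, where
$$\frac1\theta=\frac\lambda A+\frac{1-\lambda}B. \tag{3}$$
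The pseudo-harmonic mapping interpolates $1/(1+\theta)$ instead. We use (3) because it makes the entire continuation of the game cancel from the error. From now on, a *strategy from an abstraction* is extended to the continuous game in this way.

**Lemma 1.** *Suppose $(q_A,v_A)$ and $(q_B,v_B)$ satisfy (1) at sizes $A$ and $B$. Then their combination with weights $\lambda$ and $1-\lambda$ satisfies (1) at size $\theta$, with $v$ replaced by*
$$v+\kappa\,M(q_A-q_B),\qquad\text{where}\quad 0\le\kappa=\frac{(B-\theta)(\theta-A)}{\theta(B-A)}\le\frac{B-A}4 .$$

All proofs are in the appendix.

For an independent deal, $M(q-q_\theta)=f(\theta)Mq$ for a single number $f(\theta)\in[0,1]$, the *fold frequency*. (Take $f=0$ if $Mq=0$.) The error is then
$$\kappa\,\bigl(f(B)-f(A)\bigr)\,Mq. \tag{4}$$
The two responses may differ arbitrarily in which hands they fold and in how they play later rounds. If the larger bet draws no more folds than the smaller, translating between them costs nothing.

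## 4 Where to Add and Remove Sizes?

By (4), a size is worth adding where the fold frequency rises quickly, and sizes can be dropped where it does not rise. Removal matters because $f$ need not be monotone.

Call the interval between neighboring menu sizes a *cell*. Fix a power of two $m\ge2$. Start with the menu $\{L,U\}$, and alternate the following steps until nothing is added.

- **Remove.** While the menu has non-neighboring sizes $A<B$ with $f(A)\ge f(B)$, delete all sizes strictly between them.
- **Add.** Insert the midpoint of every cell $[A,B]$ with $(B-A)(f(B)-f(A))>(U-L)/m^2$.

Let $G$ be the grid that cuts $[L,U]$ into $m^2$ equal cells.

**Lemma 2.** *Let $f$ be any function with values in $[0,1]$.*

*(a) After Remove is applied to any menu, $\sum_{\text{cells}}(f(B)-f(A))_+\le2$, and every cell with $f(B)>f(A)$ was a cell before.*

*(b) The procedure stops after evaluating $f$ at no more than $4m$ points, all in $G$.*

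### 4.1 Choosing One's Own Sizes

The procedure handles the opponent's bets. A player's own bets need a dual argument, in which the probability of betting inside a cell takes the place of the change in fold frequency. Let $\Gamma_m$ be the abstraction that uses the grid $G$ at every bet node.

**Lemma 3.** *Suppose the deal is independent, and the owner of a bet node $h$ can keep $(q,v)$ in $\Gamma_m$. Then there is a menu $T\subseteq G$ with $|T|\le4m$ such that, using only $T$ at $h$, the owner can keep $\bigl(q,\ v+\frac{U-L}{4m^2}Mq\bigr)$ in $\Gamma_m$.*

The errors of successive bets telescope, so the number of bets does not enter the final bound.

**Theorem 1.** *For every game with an independent deal and every $k\ge8$, the players have strategies from $k$-abstractions whose gap in the continuous game is at most $32(\Delta-1)/k^2$.*

### 4.2 Correlated Hands

With a shared deck, different opposing hands see different fold frequencies. The rate survives, but its constant now depends on the game. Theorem 4(c) shows that some such dependence is necessary.

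**Theorem 2.** *Let $\Gamma$ have an arbitrary deal, and let $k\ge2$.*

*(a) An equilibrium of the abstraction with $k$ equally spaced sizes has gap at most $(\Delta-1)/(2(k-1))$ in the continuous game.*

*(b) There are strategies from $k$-abstractions with gap at most $C_\Gamma/k^2$, where $C_\Gamma$ does not depend on $k$.*

Part (a) is the familiar first-order bound. It also shows that the continuous game has a value.

## 5 Building Menus During Equilibrium Finding

The proof of Theorem 1 reads its menus off a solution of the much larger game $\Gamma_m$. We now avoid solving that game, by computing a fold frequency only when the procedure of Section 4 asks for it.

The algorithm is a recursive routine $\mathrm{Test}(h,(q,v),\delta)$, for $\|q\|_1\le2$ and $0<\delta\le1$. It returns either a strategy that keeps $(q,v+\delta\mathbf 1)$, or a refutation of $(q,v)$ with a strategy that keeps the refutation. Both answers are valid in the continuous game.

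Test relies on a search for the other player's claims. Fix nodes $h_1,\dots,h_b$, and call one player the *attacker* and the other the *defender*. Let $\Omega$ consist of all $(p,w_1,\dots,w_b)$, where $p$ is a probability vector on the attacker's hands and $w_j\in[-\Delta,\Delta]^n$. An *outcome* of defender strategies $\tau_1,\dots,\tau_b$ is a point of $\Omega$ with
$$w_j(y)=-\sum_xp(x)\,u_{h_j}^{\sigma_j,\tau_j}(x,y)$$
for some attacker strategies $\sigma_j$.

**Lemma 4 (Search).** *Let $P\subseteq\Omega$ be a polytope given by a linear program, and let $0<\delta\le1$. With polynomially many calls to $\mathrm{Test}(h_j,\cdot,\delta/2)$ on attacker claims, and polynomial additional time, one can find either*

*(a) a point of $P$ and attacker strategies that keep $(p,w_j+\delta\mathbf 1)$ at each $h_j$, or*

*(b) defender strategies and a linear form $\ell$ that is negative on $P$ and nonnegative on all their outcomes.*

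*The polynomials are in the input length and $\log(\Delta/\delta)$.*

In Test, the claimant is the defender. There are four cases.

1. **Showdown.** Check the claim directly.

2. **Attacker's choice.** Test the claim at every child.

3. **Chance, or a node owned by the defender.** Let $h_1,\dots,h_b$ be the children in the first case, and the single node $h$ in the second. Run Search with accuracy $\delta/(4b)$ on
$$P=\Bigl\{p\cdot v+\sum_jq\cdot w_j\le-\delta\Bigr\}.$$
At a defender's node this exchanges the roles, so the inner calls fall under case 2 or 4.

4. **Attacker's bet.** Run the menu procedure with the least admissible $m$ such that $m^2\ge(U-L)/\delta$. To evaluate $f(\theta)$, run Search at the child with accuracy $\delta/(8U)$ on
$$P_\theta=\{p\cdot v+q\cdot\max(-Mp,\theta w)\le-\delta/2\}.$$
Answer (a) gives a profitable bet, and Test returns it as a refutation. Answer (b) gives a response to $\theta$, and with it $f(\theta)$. If the procedure finishes, return its menu with harmonic translation.

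A bisection on the value at the root completes the algorithm.

**Theorem 3.** *Fix the depth of the skeleton. For games with an independent deal and $0<\epsilon\le1$, the algorithm computes the value to within $\epsilon$, and strategies with gap at most $\epsilon$ in the continuous game, in time*
$$\mathrm{poly}\bigl(|\Gamma|,\log(1/\epsilon)\bigr)\cdot(\Delta/\epsilon)^{d/2}.$$

The output consists of menus, harmonic translation and finite mixtures. Halving $\epsilon$ repeatedly gives an anytime algorithm whose gap after time $t$ is $\tilde O(t^{-2/d})$.

## 6 Can Any Method Do Better?

All our lower bounds use one family of games. Player 1 makes $d$ bets in $[1,2]$, so $\Delta=2^d$. Write $c_i=\theta_1\cdots\theta_i$. After $i$ bets, for $i=0,\dots,d$, chance ends the game at a showdown $S_i$ with probability $3/4$. Otherwise play moves to the next bet or, when $i=d$, to a final node, which for now pays 0.

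Each hand of Player 1 carries numbers $t_i\in[3/5,3/4]$ and $Q_i\in[0,t_i]$ for $i=1,\dots,d$. Player 2's hand is independent and uniform over $0$ and the $2d$ hands $i^+,i^-$. The only nonzero showdown values are
$$W_{S_i}(\cdot,i^+)=\tfrac43t_i,\qquad W_{S_i}(\cdot,i^-)=-\tfrac43Q_i,\qquad W_{S_{i-1}}(\cdot,i^-)=-\tfrac13(1-t_i).$$

Suppose hand $i^+$ folds to bet $i$ with probability $f_i$, and there are no other folds. Then Player 1 earns the expectation of
$$\frac1{2d+1}\sum_{i=1}^d4^{-i}c_{i-1}\,g_i,\qquad g_i=f_i+\theta_i\bigl((1-f_i)t_i-Q_i\bigr)+t_i-1. \tag{5}$$
If $Q_i=t_i^2$, this factors as
$$g_i=(\theta_it_i-1)(1-f_i-t_i). \tag{6}$$
The right size is then $1/t_i$. Player 2 can punish a wrong size linearly if $t_i$ is known, and quadratically if it is not.

**Theorem 4.** *For each $d\ge1$ there is $\gamma_d>0$ such that the following holds for every $N\ge1$. Let Player 1 use an abstraction of this skeleton with at most $N$ sequences of sizes.*

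*(a) If the abstraction is fixed in advance, there is an independent game with $2d+1$ hands in which all its strategies have exploitability at least $\gamma_dN^{-1/d}$.*

*(b) There is an independent game in which every such abstraction has exploitability at least $\gamma_dN^{-2/d}$.*

*(c) There is a correlated game in which every such abstraction has exploitability at least $\gamma_dN^{-1/d}$.*

Taking $d=1$ shows that the rates in Theorems 1 and 2(a) are tight. For independent deals and any $d$, the worst-case number of sequences is $\Theta(\epsilon^{-d})$ for fixed abstractions and $\Theta(\epsilon^{-d/2})$ for adapted ones.

A faster algorithm might avoid abstraction altogether. We rule this out under the strong exponential time hypothesis (SETH) [Impagliazzo and Paturi, 2001]. It states that for every $\alpha>0$ there is a clause width for which satisfiability on $N$ variables cannot be decided in time $O(2^{(1-\alpha)N})$.

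**Theorem 5.** *Assume SETH, and fix $d\ge1$ and $0<\alpha<d/2$. No algorithm computes the value to within $\epsilon$ in time $\mathrm{poly}(|\Gamma|)\cdot\epsilon^{-(d/2-\alpha)}$ for all independent games with $d$ bets, $\Delta=2^d$ and depth at most $2d+3$.*

## 7 Conclusions

When bets scale with the pot, adapting the menus improves the error of $k$ sizes from $1/k$ to $1/k^2$. With independent hands, fold frequencies alone show where to add and remove the opponent's sizes. Using them during equilibrium finding halves the exponent of the running time, and under SETH that exponent is optimal.

The results do not cover stacks that bind, because a bet then changes the continuation by more than a scale factor. The polynomial in Theorem 3 has a degree that grows with the depth, and we do not claim that the algorithm is practical. Lemma 1 and the menu procedure do not depend on that algorithm, and could be used with other solvers.

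## References

[Adam *et al.*, 2021] L. Adam, R. Horčík, T. Kasl, and T. Kroupa. Double oracle algorithm for computing equilibria in continuous games. In *AAAI*, 2021.

[Birman and Solomjak, 1967] M. Birman and M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

[Brown and Sandholm, 2014] N. Brown and T. Sandholm. Regret transfer and parameter optimization. In *AAAI*, 2014.

[Brown and Sandholm, 2015] N. Brown and T. Sandholm. Simultaneous abstraction and equilibrium finding in games. In *IJCAI*, 2015.

[Brown and Sandholm, 2017] N. Brown and T. Sandholm. Safe and nested subgame solving for imperfect-information games. In *NIPS*, 2017.

[Burch *et al.*, 2014] N. Burch, M. Johanson, and M. Bowling. Solving imperfect information games using decomposition. In *AAAI*, 2014.

[Ganzfried and Sandholm, 2013] S. Ganzfried and T. Sandholm. Action translation in extensive-form games with large action spaces: Axioms, paradoxes, and the pseudo-harmonic mapping. In *IJCAI*, 2013.

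[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Hawkin *et al.*, 2011] J. Hawkin, R. Holte, and D. Szafron. Automated action abstraction of imperfect information extensive-form games. In *AAAI*, 2011.

[Impagliazzo and Paturi, 2001] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[Kroer and Sandholm, 2015] C. Kroer and T. Sandholm. Discretization of continuous action spaces in extensive-form games. In *AAMAS*, 2015.

[Kubíček *et al.*, 2026] O. Kubíček, V. Lisý, and T. Sandholm. Regularized policy gradient with learned mixtures of Gaussians for games with continuous actions. arXiv:2609.36787, 2026.

[Li *et al.*, 2024] B. Li, Z. Fang, and L. Huang. RL-CFR: Improving action abstraction for imperfect information extensive-form games with reinforcement learning. In *ICML*, 2024.

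[Matsui, 1996] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9, 1996.

[McAleer *et al.*, 2021] S. McAleer, J. Lanier, K. Wang, P. Baldi, and R. Fox. XDO: A double oracle algorithm for extensive-form games. In *NeurIPS*, 2021.

[Newman, 1959] D. J. Newman. A model for "real" poker. *Operations Research*, 7, 1959.

[Rote, 1992] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

[Spears, 2026] A. Spears. Limit continuous poker: A variant of continuous poker with limited bet sizes. arXiv:2606.01390, 2026.

[van den Dries, 1998] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[Vavasis, 1992] S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 1992.

## Appendix: Proofs

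### Proof of Lemma 1

Put $F_A=M(q-q_A)$ and $F_B=M(q-q_B)$. By (1), $v_A\le(v-F_A)/A$ and $v_B\le(v-F_B)/B$. Together with (3), this gives
$$\lambda(F_A+\theta v_A)+(1-\lambda)(F_B+\theta v_B)\le v+\lambda\Bigl(1-\frac\theta A\Bigr)F_A+(1-\lambda)\Bigl(1-\frac\theta B\Bigr)F_B .$$
By (3), the coefficients of $F_A$ and $F_B$ on the right sum to zero. Since $\lambda=\frac{A(B-\theta)}{\theta(B-A)}$, the first is $-\kappa$. Also $F_B-F_A=M(q_A-q_B)$. The bound on $\kappa$ follows from $\theta\ge1$ and $(B-\theta)(\theta-A)\le(B-A)^2/4$. ∎

### Proof of Lemma 2

(a) A cell created by a deletion has $f(A)\ge f(B)$, which proves the second assertion.

Let $f_0,f_1,\dots$ be the values on the resulting menu, in order. Say that cell $i$ *crosses* the level $s$ if $f_i\le s<f_{i+1}$. If cells $i<j$ both cross $s$, then $f_{i+1}>f_j$. Since Remove has finished, the points $i+1$ and $j$ are neighbors, so $j=i+2$. Thus at most two cells cross each level. Integrating over $s\in[0,1]$ proves the first assertion.

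(b) Let $m=2^r$, and number the rounds from 0. A cell created by Remove is never split, and neither is a cell that Add has already left alone. So the cells split in round $j$ are dyadic, with length $2^{-j}(U-L)$. On each of them $f$ rises by more than $2^j/m^2$.

By (a), there are at most $\min(2^j,2m^2/2^j)$ such cells, and there are none once $j\ge2r$. All midpoints therefore lie in $G$, and the number of evaluations is at most
$$2+\sum_{j=0}^r2^j+\sum_{j=r+1}^{2r-1}\frac{2m^2}{2^j}=4m-3. \qquad∎$$

### Proof of Lemma 3

Take a strategy that keeps $(q,v)$, and let $q_\theta$ be the range with which it bets $\theta\in G$. By independence, $Mq_\theta=\pi_\theta Mq$ for a probability vector $\pi$.

Let $T$ contain the $2m+1$ equally spaced points of $[L,U]$. For $j=1,\dots,2m-1$, add the first point at which the cumulative weight of $\pi$ reaches $j/(2m)$. Then $T\subseteq G$ and $|T|\le4m$. Each cell of $T$ has length at most $(U-L)/(2m)$, and its interior has weight at most $1/(2m)$.

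Put $e=(U-L)/(4m^2)$. Suppose that $(q,v+eMq)$ is infeasible when only $T$ is allowed at $h$. Then it has a refutation $(p,w)$ in that game:
$$p\cdot v+q\cdot w+e\,p\cdot Mq<0. \tag{7}$$
The refuting player has a response to every size in $T$. Apply Remove to $T$, using the fold frequencies of these responses, and answer all other sizes by harmonic translation.

By (4), a bet inside a remaining cell $[A,B]$ earns the bettor's hands at most $w+\kappa\,(f(B)-f(A))_+Mp$. A bet at an endpoint earns at most $w$. By Lemma 2(a), the cells on which $f$ rises are cells of $T$, and their rises sum to at most 2. Also $q_\theta\cdot Mp=\pi_\theta\,p\cdot Mq$. So the bettor's original strategy earns at most
$$q\cdot w+\frac1{2m}\cdot\frac{U-L}{8m}\cdot2\cdot p\cdot Mq\ \le\ q\cdot w+e\,p\cdot Mq .$$
It earns at least $-p\cdot v$, because it keeps $(q,v)$. This contradicts (7). ∎

### Proof of Theorem 1

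Let $m$ be the largest power of two with $4m\le k$, and put $e_h=(\Delta_h-1)/(4m^2)$. We prove the following by induction from the leaves.

> If $(q,v)$ is feasible at $h$ in $\Gamma_m$, then a strategy from a $4m$-abstraction keeps $(q,v+e_hM_hq)$ in the continuous game.

Showdowns and the opponent's choice nodes are immediate. At a chance node the children's errors sum to at most $e_hM_hq$, because $M_h$ is the sum of their matrices. At an own choice node the same holds because $q=\sum_jq_j$.

Now let $h$ be a bet node with child $h'$.

*The opponent bets.* Take responses for all $\theta\in G$, and run the menu procedure on their fold frequencies. For each size on the final menu, apply the induction hypothesis to its response. By (4) and the stopping rule, translation costs at most $\frac{U-L}{4m^2}Mq$. The errors at the child cost at most $Ue_{h'}Mq$, since the continuing range is at most $q$.

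*The claimant bets.* Apply Lemma 3, decompose the resulting claim as in (2), and apply the induction hypothesis to each part. Since $\sum_\theta q_\theta=q$, the same two bounds hold.

In both cases the coefficient of $Mq$ is at most
$$\frac{(U-1)+U(\Delta_{h'}-1)}{4m^2}=e_h ,$$
which completes the induction.

An equilibrium of $\Gamma_m$ gives the players root claims $(\mathbf 1,v)$ and $(\mathbf 1,w)$ with $\mathbf 1\cdot v+\mathbf 1\cdot w=0$. At the root, $\mathbf 1\cdot M\mathbf 1=1$. The gap is therefore at most $(\Delta-1)/(2m^2)$, and $m>k/8$. ∎

### Proof of Theorem 2

(a) For any deal, $M(q_A-q_B)\le Mq$. By Lemma 1, translation at one bet node costs at most $\frac{U-L}{4(k-1)}Mq$. Repeat the preceding induction with the menus and the equilibrium strategies left unchanged.

(b) For each player, define sets of claims $K_h$ by the recursion of Section 2. We require (1) for *every* $\theta\in[L,U]$, and allow any finite sum in (2). By induction these sets are convex cones.

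By Carathéodory's theorem for cones in $\mathbb R^{2n}$, $2n$ terms suffice in (2). Terms of equal size can be merged. Each $K_h$ is therefore defined by a first-order formula over the reals, and is semialgebraic.

The induction in (a) shows that the claims of a uniform grid, once relaxed by their error, lie in $K_h$. Letting the grid become fine, we obtain root claims $(\mathbf 1,v)$ and $(\mathbf 1,w)$ in these cones with $\mathbf 1\cdot v+\mathbf 1\cdot w\le1/k^2$. It remains to keep any claim of $K_h$ up to an error $O(k^{-2})Mq$, with a constant that does not depend on the claim.

At own bets, menus of $2n+2$ sizes lose nothing. At an opponent's bet we use two standard facts [van den Dries, 1998].

- A semialgebraic family of nonempty sets has a semialgebraic selection. So we can choose the response $(q_\theta,v_\theta)$ semialgebraically in $(q,v,\theta)$.
- In a semialgebraic family of functions of one variable, the number of monotone pieces is uniformly bounded. So there is a constant $C\ge1$ such that $\theta\mapsto q_\theta(y)$ has total variation at most $Cq(y)$ for all $q,v,y$.

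Let $\varphi(\theta)$ be the sum, over $y$ with $q(y)>0$, of this variation on $[L,\theta]$ divided by $q(y)$. Then $0\le\varphi\le Cn$, and
$$M(q_A-q_B)\le(\varphi(B)-\varphi(A))\,Mq .$$
Run the menu procedure with $f=\varphi/(Cn)$. The induction of Theorem 1 now applies with all errors multiplied by $Cn$, where $C$ is maximized over the nodes. This proves (b) for $k\ge\max(8,2n+2)$. Enlarging $C_\Gamma$ covers smaller $k$. ∎

### Proof of Lemma 4

If $P$ is empty, return (b) with $\ell=0$ and any strategies. Otherwise, put $\eta=\delta/(4n\Delta)$, and let $P^+$ be obtained from $P$ by adding any amount in $[0,\eta]$ to each coordinate. Its ranges satisfy $\|p\|_1\le2$.

We use the ellipsoid method in the following form [Grötschel *et al.*, 1988]. Given a ball and a target volume, it queries polynomially many rational points. If every query is answered by a linear inequality that the query violates, then the part of the ball that satisfies all the inequalities has less than the target volume.

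Start with a ball containing $P^+$. Answer a query outside $P^+$ with an inequality valid for $P^+$. For a query $(p',w_1',\dots,w_b')$ inside $P^+$, call $\mathrm{Test}(h_j,(p',w_j'),\delta/2)$ for every $j$.

Suppose that all these calls return strategies. Pass to a point of $P$ within $\eta$ of the query in every coordinate. Changing the range in this way changes each value by at most $\eta\Delta$. The total error is at most $\delta/2+\eta+\eta\Delta\le\delta$, so we have (a).

Otherwise some call returns a refutation $(q,v)$ at $h_j$. Answer with the *cut* $p\cdot v+q\cdot w_j\ge0$.

Suppose that the method ends without (a), and that some point of $P$ satisfies all the cuts. Add amounts in $[0,\eta/(2\Delta)]$ to its $p$-coordinates and amounts in $[\eta/2,\eta]$ to its $w$-coordinates. The resulting box lies in $P^+$. Every feasible claim has $v\ge-\Delta Mq$, so the first change lowers a cut by at most $\eta\|q\|_1/2$. The second raises it by at least as much. Thus the whole box satisfies every inequality. Choosing the target volume to be the volume of such a box rules this out.

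Hence every point of $P$ violates a cut. By the minimax theorem, some convex combination $\ell$ of the cuts is negative on all of $P$, and a linear program finds it. For each $j$, mix the refutations found at $h_j$ with these weights to obtain $\tau_j$, which is arbitrary if they have no weight. Since $\tau_j$ keeps the combined claim, the part of $\ell$ belonging to $h_j$ is nonnegative on all outcomes. This is (b). ∎

### Proof of Theorem 3

We first verify the four cases of Test.

*Cases 1 and 2.* If a hand earns too much at a showdown, that hand with its exact payoffs is a refutation. At an attacker's choice node, a refutation at any child is a refutation at $h$. If there is none, the children's strategies together keep the relaxed claim.

*Case 3.* Under (a), the attacker keeps $(p,\sum_jw_j+\frac\delta4\mathbf 1)$ at $h$. This is a refutation, because $-\delta+\frac\delta4\|q\|_1<0$. Under (b), no outcome lies in $P$. Taking $p$ concentrated on $x$ shows that hand $x$ earns less than $v(x)+\delta$ with every strategy.

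*Case 4.* Under (a), betting $\theta$ keeps $\bigl(p,\ \max(-Mp,\theta w)+\frac\delta8\mathbf 1\bigr)$, which is a refutation. Under (b), the polytope $\Omega\cap\{\ell\ge0\}$ contains all outcomes and misses $P_\theta$. At each of its points,
$$\max_{0\le r\le q}\ \bigl[p\cdot v-(q-r)\cdot Mp+\theta\,r\cdot w\bigr]>-\delta/2 .$$
By the minimax theorem, a single $r=q_\theta$ works on the whole polytope, and a linear program finds it. Consider the outcomes with $p$ concentrated on one hand. They show that continuing with range $q_\theta$ and the returned strategy is a response to $\theta$ for the claim $(q,v+\frac\delta2\mathbf 1)$. When the menu procedure stops, translation adds at most $\frac{U-L}{4m^2}Mq\le\frac\delta2\mathbf 1$.

*The root.* Let Player 1 be the attacker. For a target value $z$, run Search with accuracy $\epsilon/(2n^2)$ on
$$\{p=\mathbf 1/n,\ \ n\,\mathbf 1\cdot w\le-z\}.$$
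Answer (a) is a strategy that guarantees Player 1 at least $z-\epsilon/2$. Answer (b) is a strategy that holds Player 1 to at most $z$. Bisecting $[-\Delta,\Delta]$ down to length $\epsilon/2$ gives the value and a pair with gap at most $\epsilon$.

*Running time.* A chain of recursive calls visits each skeleton node at most twice. Since the depth is fixed, all bit lengths stay polynomial. Let $\bar c$ be the product of the upper limits above a bet node. The accuracy requested there is at least $\epsilon/(\bar c\cdot\mathrm{poly}(|\Gamma|))$, and $\bar c\,(U-L)\le\Delta$. Hence
$$m\le\mathrm{poly}(|\Gamma|)\sqrt{\Delta/\epsilon}.$$
By Lemmas 2(b) and 4, a bet node multiplies the number of calls by $m$ times a polynomial. Every other node multiplies it by a polynomial. A path has at most $d$ bet nodes, which gives the bound. ∎

### Proof of Theorem 4

First we show that *if $Q_i=t_i^2$ for all $i$, then betting $\theta_i=1/t_i$ guarantees Player 1 at least 0.* By (6), the payoff is 0 against the strategies covered by (5). No other fold helps Player 2:

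- Hands $0$ and $i^-$ never lose at a showdown, so they gain nothing by folding. The same holds for $i^+$ after $S_i$.
- If $i^+$ folds to an earlier bet $j<i$, it pays $4^{-j}c_{j-1}\ge4^{-i}c_{i-1}$ in expectation.

Let $s=\lceil(2N)^{1/d}\rceil$, and let $Z\subset[4/3,5/3]^d$ be a grid of $s^d$ points with spacing $1/(3s)$. To $z\in Z$ associate the hand with $t_i=1/z_i$ and $Q_i=t_i^2$. Every game below then has value at least 0.

Each sequence of sizes is at $\ell_\infty$-distance less than $1/(6s)$ from at most one grid point. So at least half of $Z$ is at distance at least $1/(6s)$ from all $N$ sequences. Call these points *far*.

(a) Give Player 1 a single hand $z$, chosen far. Let $f_i=1$ if $\theta_it_i>1$, and $f_i=0$ otherwise. By (6),
$$g_i\le-\tfrac14|\theta_it_i-1|\le-\tfrac3{20}|\theta_i-z_i| .$$
By (5), every sequence in the abstraction loses at least $1/s$ times a positive constant depending only on $d$.

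(b) Deal Player 1 a uniform $z\in Z$, and let $f_i=1-1/\theta_i$. By (6),
$$g_i=-(\theta_it_i-1)^2/\theta_i\le-\tfrac16(\theta_i-z_i)^2 .$$
No hand gains, and the far hands lose at least a constant times $1/s^2$.

(c) Deal a uniform $z\in Z$ and include it in Player 2's hand as well. Player 2 plays as in (a). No hand gains, and the far hands lose at least a constant times $1/s$. ∎

### Proof of Theorem 5

Take a formula of bounded clause width on $N$ variables, and a large constant $s$. By padding, assume $N=dsJ$. View an assignment as $d$ blocks of $J$ digits, each in $\{0,\dots,B-1\}$ with $B=2^s$. Put $\beta=1/(5B)$. Below, "polynomial" means polynomial in $N$.

**Step 1: a relaxation.** For block $i$, position $j$ and digit value $a$, introduce variables $\xi_{ija},\psi_{ija}\ge0$. Define the linear forms
$$\bar a_{ij}=\sum_aa\,\xi_{ija},\qquad T_i=\sum_{j=1}^J\beta^j\bar a_{ij},\qquad T_{ij}=\sum_{l>j}\beta^{l-j}\bar a_{il},$$
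$$R_i=\sum_{j=1}^J\beta^{2j}\sum_a\bigl(a^2\xi_{ija}+2a\,\psi_{ija}\bigr),$$
and the concave functions $D_i=R_i-T_i^2$. A point is *consistent* if
$$\sum_a\xi_{ija}=1,\qquad\psi_{ija}\le\xi_{ija}/4,\qquad\sum_a\psi_{ija}=T_{ij}.$$
We read $\xi_{ij\cdot}$ as the distribution of a digit. For each clause, a *clause inequality* requires the probabilities of its literals to sum to at least 1.

Whenever the $\xi_{ij\cdot}$ are distributions, $0\le T_{ij}\le1/4$. Also
$$T_i^2=\sum_j\beta^{2j}\bigl(\bar a_{ij}^2+2\bar a_{ij}T_{ij}\bigr).$$
So an assignment gives a consistent point with all $D_i=0$: let $\xi$ indicate its digits, and let $\psi_{ija}=\xi_{ija}T_{ij}$.

At any consistent point, let $V_{ij}$ be the variance of the digit. If $a,a'$ are independent copies of it, then integrality gives
$$\mathbb E|a-\bar a_{ij}|\le\mathbb E|a-a'|\le\mathbb E(a-a')^2=2V_{ij}.$$
Since $0\le\psi\le\xi/4$, we have $2\sum_a(a-\bar a_{ij})\psi_{ija}\ge-\frac14\mathbb E|a-\bar a_{ij}|$. Therefore
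$$D_i=\sum_j\beta^{2j}\Bigl(V_{ij}+2\sum_a(a-\bar a_{ij})\psi_{ija}\Bigr)\ge\frac12\sum_j\beta^{2j}V_{ij}. \tag{8}$$

Suppose the formula is unsatisfiable, and a consistent point violates no clause inequality by more than $1/2$. Round every digit to its most likely value. Some clause is falsified, and one of its literals has probability at least $1/(2N)$. For the digit containing that literal, $\Pr[a\ne a']\ge1/(2N)$, so its variance is at least $1/(4N)$. By (8),
$$\sum_iD_i\ge\rho:=\beta^{2J}/(8N).$$

**Step 2: approximate points.** Let $r$ be the number of variables $\xi,\psi$. Let $\Sigma$ be the simplex of nonnegative vectors with coordinate sum at most $r$. It contains every consistent point. Write the consistency and clause constraints as linear inequalities, and let $\zeta\ge0$ denote the largest violation at a point. We claim that for some polynomial $K$, everywhere on $\Sigma$,
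$$D_i+K\zeta\ge0\ \text{ for all } i,\qquad\text{and, if the formula is unsatisfiable,}\quad\sum_i(D_i+K\zeta)\ge\rho. \tag{9}$$

If $\zeta\le1/2$, we can repair the point. Normalize each $\xi_{ij\cdot}$, clip $\psi$ to $[0,\xi/4]$, and adjust $\psi_{ij\cdot}$ within these bounds until it sums to $T_{ij}$. The last step is possible because $0\le T_{ij}\le1/4$. This reaches a consistent point at distance at most $\mathrm{poly}\cdot\zeta$.

The functions $D_i$ and the constraint forms have polynomial bounds and polynomial Lipschitz constants on $\Sigma$. If $\zeta$ is below a suitable inverse polynomial, the repaired point violates no clause inequality by more than $1/2$, and (9) follows from Step 1. For larger $\zeta$, (9) follows from the bound on $|D_i|$. We also take $K$ large enough to bound all constraint forms on $\Sigma$.

**Step 3: the game.** Use the game of Section 6. Player 1's hand is a uniformly random vertex of $\Sigma$. A belief about this hand is then a point of $\Sigma$, and the expectation of an affine function is its value at that point. Set
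$$t_i=\tfrac23+\nu T_i,\qquad Q_i=\tfrac49+\tfrac43\nu T_i+\nu^2R_i,\qquad\text{so that}\quad Q_i-t_i^2=\nu^2D_i .$$
Choose an inverse polynomial $\nu$ so small that $2/3\le t_i\le3/4$ and $0\le Q_i\le t_i$ on $\Sigma$, and that
$$d\,\nu^2K\le4^{-(d+1)}/K. \tag{10}$$

We make two additions.

- At the final node, Player 2 passes or names an inequality. If Player 2 holds hand 0, Player 1 pays the stake times the signed violation of that inequality at Player 1's vertex, divided by $K$. In all other cases the payoff is 0.
- At the start, Player 1 either enters the game or accepts the payoff $-\rho'$, where $\rho'=4^{-d}\nu^2\rho/(2d+1)$.

The game has polynomial size, an independent deal, and depth $2d+3$.

**Step 4: satisfiable formulas.** Let $p$ be the distribution on vertices that represents a satisfying assignment. Player 1 enters with hand $x$ with probability $p(x)$, and then bets $1/t_i(p)$ regardless of the hand. Entry has probability $1/(r+1)$, and the belief stays at $p$.

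There $Q_i=t_i^2$ and no inequality is violated. The opening argument in the proof of Theorem 4, applied to these expected values, shows that entering earns at least 0. So the value is at least $-\rho'+\rho'/(r+1)$.

**Step 5: unsatisfiable formulas.** By Theorem 1, it suffices to consider strategies of Player 1 that use finitely many sizes. Fix one, and condition on entry. Let $X_i\in\Sigma$ be the belief after $i$ bets, along the branch on which play continues. These beliefs form a martingale.

Let hand $i^+$ fold to bet $i$ with probability $1-Q_i(X_i)/t_i(X_i)$. Let hand 0 name the most violated inequality at $X_d$, and pass if there is none. Given the first $i$ bets, the expectation of $g_i$ in (5) is then $-\nu^2D_i(X_i)/t_i(X_i)$. So $2d+1$ times Player 1's payoff is at most
$$-\mathbb E\sum_i\omega_iD_i(X_i)-\frac{4^{-(d+1)}}K\,\mathbb E\,\zeta(X_d),\qquad\omega_i=\frac{4^{-i}c_{i-1}\nu^2}{t_i(X_i)}\in[4^{-d}\nu^2,\ \nu^2].$$

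The weight $\omega_i$ is determined by the first $i$ bets, and $D_i$ is concave. By Jensen's inequality, replacing $D_i(X_i)$ with $D_i(X_d)$ can only increase this expression. By (10) and (9), it is then at most
$$-\mathbb E\sum_i\omega_i\bigl(D_i(X_d)+K\zeta(X_d)\bigr)\le-4^{-d}\nu^2\rho .$$
Entering thus earns at most $-\rho'$, and the value is at most $-\rho'$.

**Step 6: the exponent.** The two cases are separated by computing the value to within
$$\epsilon=\frac{\rho'}{3(r+1)}\ge\frac{2^{-(2N/d)(1+3/s)}}{\mathrm{poly}(N)} .$$
An algorithm with the stated running time would decide satisfiability in time $2^{(1-2\alpha/d)(1+3/s)N}\,\mathrm{poly}(N)$. For large $s$, the coefficient of $N$ in the exponent is below 1, and it does not depend on the clause width. This contradicts SETH. ∎
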